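# Compressing a social network around its tagged users: polynomial-size approximate mimics for independent cascades

Claude

*Autonomous unpublished manuscript*

**Abstract.** In semantics-aware influence maximization, the users who matter to a campaign may form a small part of the network. Extracting their sub-network destroys the diffusion among them, because cascades pass through other users. We prove that, in the independent cascade (IC) model, all other users can be replaced by a small network. Let $G^\lambda$ be the network $G$ with each edge probability $p$ changed to $1-(1-p)^\lambda$. For every directed or undirected IC network $G$ and any $t$ users, there is an IC network $H$ with $\mathrm{poly}(t,1/\varepsilon,1/\eta)$ edges and the following property. For every $\lambda>0$, and all seeds and targets among the $t$ users, the activation probability in $H^\lambda$ lies, up to an additive $\varepsilon$, between those in $G^{e^{-\eta}\lambda}$ and $G^{e^{\eta}\lambda}$. The size bound does not depend on $G$. A randomized algorithm finds $H$ with probability at least $2/3$, in time nearly linear in the size of $G$ and polynomial in the other parameters. Neither tolerance can be zero, even for two users. For weighted cascade networks at their given probabilities, additive error alone suffices.

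*Keywords:* Influence maximization; User semantics; Vertex sparsifier; Mimicking network; Percolation

## 1. Introduction

Influence maximization asks for seed users who start a large cascade [12]. Chen et al. [4] introduced semantics-aware influence maximization (*SIM*), in which a translation function $\mathcal M$ turns tags and profiles into user values. They observed that *SIM* cannot be solved by splitting the network according to tags, since the parts do not retain the diffusion properties of the whole. Their algorithm therefore works on the entire network. This raises a structural question: **how large must a network be in order to reproduce the diffusion among $t$ given users?**

Consider four students $a,b,c,d$ and one trader. Student $a$ activates the trader with probability $1/2$. The trader surely activates $b$ and $c$, and each of them surely activates $d$. Deleting the trader disconnects $a$. Replacing the trader by two edges of probability $1/2$ raises the probability that $a$ reaches $d$ from $1/2$ to $3/4$. In general, a small replacement has to overcome three difficulties.

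- **Hidden correlations.** Routes between tagged users share edges elsewhere in the network, so they cannot be summarized separately.
- **Unbounded cascades.** A cascade may be long and may cover most of the network, while no single edge has a noticeable effect on it.
- **Unknown campaigns.** There are $2^t$ seed sets and a continuum of translation functions. Products also differ in how readily they spread.

We model the last point by a *virality* $\lambda>0$, which changes each probability $p$ to $1-(1-p)^\lambda$. For integer $\lambda$, this gives every contact $\lambda$ independent attempts. Our contributions concern the IC model, with seeds and targets among the $t$ chosen users.

- **Polynomial size.** Every network has a replacement of size $\mathrm{poly}(t,1/\varepsilon,1/\eta)$ that preserves all these activation probabilities at all viralities at once. The error is an additive $\varepsilon$ together with a factor $e^{\pm\eta}$ in virality. For fixed $t,\varepsilon,\eta$, it is found in nearly linear randomized time (Theorem 2).
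- **Necessity of the restrictions.** No size bound holds if either tolerance is zero. In directed networks, preserving the optimum over seeds outside the chosen users requires exponential size (Theorem 1).
- **Consequences for *SIM*.** With these tolerances, one replacement serves every translation function on the chosen users and every budget. For weighted cascade networks and for short cascades, the given probabilities can be matched without any change in virality (Section 5).

Section 2 discusses earlier work, and Section 3 states the problem. Section 4 gives the construction and its proof. Section 5 derives the consequences, and Section 6 concludes.

## 2. Related work

Earlier work falls into three groups: influence sampling, reduction of influence networks, and vertex sparsification.

Reverse influence sampling [3], its weighted form [4], and simulation averages [20] summarize influence by samples. Recent algorithms maximize influence in nearly linear time for every budget [21,23]. Samples give a small *data structure* for activation probabilities. They do not give a *network* with independent edges in which a tagged user can be a seed, a relay and a target, or which can be attached to another network.

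Mathioudakis et al. [16] sparsify influence networks by a likelihood criterion. Purohit et al. [19] coarsen them by a spectral criterion, and Ohsaka et al. [18] contract parts that are very likely to be strongly connected. These methods do not bound the size needed for a prescribed accuracy in terms of a set of chosen users.

Vertex sparsification seeks such bounds for deterministic quantities. Terminal cuts have exact mimicking networks of doubly exponential size [11], and exponential size can be necessary [15]. Exact flow sparsifiers have unbounded size [14]. Chen and Tan [5] survey approximate cut sparsifiers, and deterministic reachability has polynomial-size sparsifiers [10]. For activation probabilities at one fixed virality, compactness gives a bound depending only on $t$ and $\varepsilon$, but gives no estimate of it. We know of no earlier polynomial bound for general IC networks, with or without a tolerance in virality.

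Several ingredients of our proof are classical. The probability that a component decides the lifetime of a system is the importance measure of Barlow and Proschan [1]. Birnbaum, Esary and Marshall [2] approximated laws with increasing average hazard by systems of exponential components; Lemma 8 is a quantitative version. Lemma 7 is the amplification of Moore and Shannon [17] in the form used by Valiant [22], and the slope bound in Theorem 1 also goes back to [17]. Protecting important edges while sampling the others is familiar from spectral sparsification [13]. Gradual conditioning is in the spirit of stochastic localization [8]. Friedgut's theorem [9] also reduces the number of relevant variables when total influence is small, but its bound is exponential.

## 3. Preliminaries

### 3.1. Problem definition

An *IC network* $G=(V,E)$ has $n$ nodes and $m$ edges, and parallel edges are allowed. Edge $e$ is live with probability $p_e\in(0,1]$, independently of the others. It is *sure* if $p_e=1$ and *uncertain* otherwise. In an undirected network, a live edge can be crossed both ways. We write $S\rightsquigarrow v$ if a live path, possibly empty, leads from $S$ to $v$. The *SIM* objective is the expectation of

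$$I(S)=\sum_v\mathcal M(v)\,\mathbf 1[S\rightsquigarrow v],\qquad \mathcal M(v)\in[0,1].$$

The network $G^\lambda$ has probabilities $p_e(\lambda)=1-(1-p_e)^\lambda$. By concavity,

$$e^{-\eta}p_e(\lambda)\le p_e(e^{-\eta}\lambda)\le p_e(\lambda). \tag{1}$$

Thus a small change in virality is a small relative change in each probability.

Fix a set $T$ of $t\ge2$ *terminals*, containing the valued users and the admissible seeds. The live edges determine the relation

$$\mathrm{Rel}=\{(u,v)\in T^2:u\rightsquigarrow v\}.$$

A *goal* is a function $\varphi$ from relations on $T$ to $[0,1]$ that does not decrease when pairs are added. The main examples are the at most $t2^t$ *activation goals* $\mathbf 1[S\rightsquigarrow v]$, for $S\subseteq T$ and $v\in T$. Let $f_G(\varphi,\lambda)$ be the expectation of $\varphi(\mathrm{Rel})$ in $G^\lambda$.

**Definition 1 (Mimic).** A network $H$ containing $T$ is an *$(\varepsilon,\eta)$-mimic* of $G$ for a family of goals if, for every goal $\varphi$ in the family and every $\lambda>0$,

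$$f_G(\varphi,e^{-\eta}\lambda)-\varepsilon\le f_H(\varphi,\lambda)\le f_G(\varphi,e^{\eta}\lambda)+\varepsilon. \tag{2}$$

When mimics are composed, their tolerances add.

**Problem Statement.** Given $G$, $T$ and $\varepsilon,\eta\in(0,1/2]$, find a small IC network that is an $(\varepsilon,\eta)$-mimic of $G$.

The following theorem explains the form of this problem.

**Theorem 1.** *In (a)–(c), mimics are IC networks and the goals are the activation goals.*

*(a) For each $\eta\in(0,1/2]$, there is a network with $t=2$ whose $(1/8,\eta)$-mimics all have at least $1/(16\eta^2)$ uncertain edges.*

*(b) For each $s$ and $\eta$, there is a network with $t=2$ whose $(0,\eta)$-mimics all have at least $s$ uncertain edges.*

*(c) For some directed networks, every $(1/4,\eta)$-mimic has $\Omega(t^2/\log t)$ edges.*

*(d) Allow seeds anywhere, and let $t$ be large and even. For some directed $G$, every IC network that reproduces the optimal single-seed value within $t/20$, for all $\mathcal M$ supported on $T$, has $2^{\Omega(t)}$ edges.*

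**Proof.** (a) Join the terminals by a path of $s$ edges of probability $1-1/s$. The connection probability is $(1-s^{-\lambda})^s$. For large $s$, it is at most $1/8$ at $\lambda=e^{-\eta}$ and at least $7/8$ at $\lambda=e^{\eta}$. In a mimic it must therefore rise by at least $1/2$ between $e^{-2\eta}$ and $e^{2\eta}$. Its derivative in $\ln\lambda$ is somewhere at least $1/(8\eta)$.

This derivative is the covariance of the connection indicator with the derivative of the log-likelihood. An uncertain edge that is live with probability $1-e^{-y}$ contributes $y^2/(e^y-1)\le1$ to the variance of the latter. With $m'$ uncertain edges, Cauchy–Schwarz bounds the derivative by $\sqrt{m'}/2$.

(b) A path of $s$ edges of probability $1/2$ has connection probability $\Theta(\lambda^s)$ as $\lambda\to0$. A mimic must contain a connecting path. If it has $m'$ uncertain edges, its connection probability is $\Omega(\lambda^{m'})$, so $m'\ge s$.

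(c) In a network with $m'$ edges, round the probabilities to multiples of $1/(100m')$. Every activation probability at $\lambda=1$ changes by at most $1/100$. Ignoring isolated non-terminals, the result has a description of $O(m'\log(m'+t))$ bits. Such descriptions must distinguish all $2^{\lfloor t^2/4\rfloor}$ networks of sure edges from one half of $T$ to the other.

(d) Random choice gives a family $\mathcal A$ of $2^{\Omega(t)}$ subsets of $T$ of size $t/2$, with pairwise intersections at most $t/3$. For a subfamily $\mathcal A'$, create one outside user for each $A\in\mathcal A'$, with sure edges to $A$. For $\mathcal M=\mathbf 1_A$, the optimum is $t/2$ if $A\in\mathcal A'$ and at most $t/3$ if $A\in\mathcal A\setminus\mathcal A'$. The description from (c) thus determines $\mathcal A'$, and there are $2^{|\mathcal A|}$ choices. □

### 3.2. Threshold representation review

All viralities can be placed on one probability space. For each uncertain edge, let $w_e=-\ln(1-p_e)$, draw $U_e$ uniformly from $[0,1)$, and define its *threshold*

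$$X_e=-\ln(1-U_e)/w_e .$$

This variable is exponential with rate $w_e$. Sure edges have threshold zero. An edge is live at virality $\lambda$ when $X_e\le\lambda$. The relation $\mathrm{Rel}(\lambda)$ contains $(u,v)$ exactly when $B_{uv}\le\lambda$, where

$$B_{uv}=\min_{\text{paths }P\text{ from }u\text{ to }v}\ \max_{e\in P}X_e .$$

A *threshold network* is a graph with arbitrary independent nonnegative edge thresholds. At each fixed $\lambda$ it is an IC network, and Definition 1 applies to it unchanged.

**Lemma 1.** *Suppose that two threshold networks on the same graph can be coupled so that, with probability at least $1-\varepsilon$, all corresponding thresholds agree within a factor $e^\eta$. Then each is an $(\varepsilon,\eta)$-mimic of the other for all goals.*

**Proof.** On this event, $\mathrm{Rel}(e^{-\eta}\lambda)\subseteq\mathrm{Rel}'(\lambda)\subseteq\mathrm{Rel}(e^{\eta}\lambda)$. Goals are monotone and lie in $[0,1]$. □

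Running times count real arithmetic, logarithms, exponentials and uniform draws at unit cost. The notation $\tilde O$ hides logarithmic factors in its arguments.

## 4. The compression framework

### 4.1. Overview

The construction has three phases. The first reveals binary digits of the variables $U_e$ until all but a few thresholds are almost determined (Sections 4.2 and 4.3). Revealing all digits would leave a single simulation, so we avoid digits of edges that often decide a terminal connection. The second phase contracts the almost deterministic part (Section 4.4). The third replaces each remaining threshold law by a small IC network (Section 4.5).

### 4.2. Partial sampling of thresholds

A *state* assigns a dyadic interval to each uncertain edge. It defines the threshold network in which the $U_e$ are independent and uniform on these intervals. To *refine* an edge is to replace its interval by one of its two halves, chosen by a fair coin. The expectation of any fixed bounded function of the thresholds is a martingale under refinements.

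In any state, $X_e$ is an exponential variable conditioned on an interval $[\alpha_e,\beta_e)$. Call $e$ *settled* if $\beta_e\le e^\eta\alpha_e$. Put

$$\ell=\lceil\log_2(2/\eta)\rceil+3 .$$

**Lemma 2.** *In any state, let $F$ be the distribution function of the threshold of an uncertain edge.*

*(a) The function $\Lambda=-\ln(1-F)$ is convex on $[0,\beta_e)$, and $\min\{F(\lambda),1-F(\lambda)\}\le2\lambda F'(\lambda)$ for almost every $\lambda>0$.*

*(b) The expected number of further refinements needed to settle the edge is at most $\ell$.*

**Proof.** (a) The derivative $\Lambda'$ is zero below $\alpha_e$. On $(\alpha_e,\beta_e)$ it equals $w_e/(1-e^{-w_e(\beta_e-\lambda)})$, which is nondecreasing. Hence $\Lambda$ is convex. Since $\Lambda(0)=0$, we have $\lambda\Lambda'\ge\Lambda\ge F$. Therefore

$$\lambda F'=\lambda\Lambda'(1-F)\ge F(1-F)\ge\tfrac12\min\{F,1-F\}.$$

Above $\beta_e$, the minimum is zero.

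(b) After at most three further digits in expectation, both a zero and a one have appeared. Then $U_e$ is confined to some interval $[2^{-i-1},2^{-i}]$ with $i\ge1$, or to its mirror image about $1/2$. On this interval, the derivative of $\ln(-\ln(1-u))$ is at most $1/(u(1-u))\le2^{i+2}$. After $s$ more digits, $\ln X_e$ is confined to an interval of length at most $2^{1-s}$. Take $s=\lceil\log_2(2/\eta)\rceil$. □

The thresholds of uncertain edges are almost surely positive and distinct. Call such an edge *decisive* if $\mathrm{Rel}(\lambda)$ changes at $\lambda=X_e$. In the current state, define

$$\gamma_e=\Pr[e\text{ is decisive}],\qquad b_e(\varphi)=\mathbb E\big[\varphi(\mathrm{Rel}(X_e))-\varphi(\mathrm{Rel}(X_e-))\big],$$

where $X_e-$ denotes the left limit. The relation changes at most $t^2$ times. The jumps of a goal occur only at these changes, and they sum to at most one. Thus, in every state,

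$$\sum_e\gamma_e\le t^2,\qquad 0\le b_e(\varphi)\le\gamma_e,\qquad\sum_e b_e(\varphi)\le1. \tag{3}$$

One digit may have a large effect at a particular virality. The next lemma bounds its effect integrated over all viralities.

**Lemma 3.** *Let $f(\lambda)$ be the expectation of a goal $\varphi$ in the current state. Refining $e$ changes $f$ to $f+g$ or $f-g$, with equal probabilities, where $g\ge0$ and*

$$\int_0^\infty g(\lambda)\,\frac{d\lambda}{\lambda}\le2b_e(\varphi).$$

**Proof.** Let $\pi(\lambda)\ge0$ be the expected difference in $\varphi$ between forcing $e$ live and forcing it dead at virality $\lambda$. By independence, $f=f_{\rm dead}+F\pi$, and neither $f_{\rm dead}$ nor $\pi$ depends on the law of $X_e$.

Refinement changes $F$ to $\min\{2F,1\}$ or $\max\{2F-1,0\}$, that is, to $F\pm\min\{F,1-F\}$. So $g=\min\{F,1-F\}\pi$. By Lemma 2(a),

$$\int_0^\infty g\,\frac{d\lambda}{\lambda}\le2\int_0^\infty F'\pi\,d\lambda=2\,\mathbb E[\pi(X_e)]=2b_e(\varphi).$$

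The last equality holds because $X_e$ is independent of the other thresholds and almost surely differs from them. □

### 4.3. Edge selection

Let $N$ bound the number of goals to be preserved. Set

$$\tau_0=\frac{\varepsilon^2\eta^2}{5120\,\ell\ln(80N/\varepsilon)},\qquad K=\lceil36t^2/\tau_0\rceil,\qquad Q_0=40\ell\tau_0 . \tag{4}$$

Algorithm 1 uses $N$ but never examines the goals.

**Algorithm 1.** PartialSampling$(G,T,N,\varepsilon,\eta)$.

1. Give every uncertain edge the interval $[0,1)$, and set $Q=0$.
2. For rounds $r=1,2,\dots$, do the following.
   - (i) Let $\mu$ be the number of unsettled edges. If $\mu\le K$, return the state.
   - (ii) Set $j=\lceil\log_2(\mu/K)\rceil$, $\tau=\tau_0/j^2$, $\rho=\tau^2/(160t^2)$ and $R=\lceil(16/\tau)\ln(80t^2r^2/\tau)\rceil$.
   - (iii) Draw $R$ independent threshold vectors from the current state. Protect, for this round, each edge that is decisive in at least $\tau R/4$ of them.
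   - (iv) Perform $\lceil\rho\mu\rceil$ *steps*. In each, choose a currently unsettled, unprotected edge uniformly at random, refine it, and add $\tau/\mu$ to $Q$.
   - (v) If $Q>Q_0$, abort.

The values $\mu$ and $\tau$ stay fixed during a round. Since $j^2\le9\cdot2^{j-3}$ for integers $j\ge1$, the number of protected edges is at most

$$4t^2/\tau\le Kj^2/9\le2^{j-3}K<\mu/4 .$$

At most $\rho\mu$ steps precede any step of the round. Hence each step chooses among at least $\mu/2$ edges.

Each round adds at least $\tau^3/(160t^2)$ to $Q$, and $\tau\ge\tau_0/\lceil\log_2m\rceil^2$. The number of rounds is therefore always at most $\mathrm{poly}(t,1/\tau_0,\log m)$.

**Lemma 4.** *Algorithm 1 aborts with probability at most $1/10$.*

**Proof.** At the first round with a given value of $j$, at most $2^jK$ edges are unsettled. By Lemma 2(b), the rounds with this value take at most $2^jK\ell$ steps in expectation. Each step adds at most $\tau_0/(j^22^{j-1}K)$ to $Q$. Thus the final value satisfies

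$$\mathbb E[Q]\le2\ell\tau_0\sum_{j\ge1}j^{-2}\le4\ell\tau_0 .$$

Apply Markov's inequality. □

Call a step *bad* if its chosen edge has $\gamma_e>\tau$ just before the refinement. Protection is updated only once per round, so we must control how far $\gamma_e$ moves within a round.

**Lemma 5.** *The probability that any step is bad is at most $1/10$.*

**Proof.** Let $\gamma_e^\circ$ be the value at the start of the round. A bad step requires one of two events:

- an edge with $\gamma_e^\circ\ge\tau/2$ is left unprotected;
- the chosen edge has $\gamma_e-\gamma_e^\circ>\tau/2$.

By (3), at most $2t^2/\tau$ edges have $\gamma_e^\circ\ge\tau/2$. A Chernoff bound shows that each is unprotected with probability at most $e^{-\tau R/16}$. Over all rounds, the first event has probability at most $\sum_r1/(40r^2)<1/20$.

For the second event, let $\Phi=\sum_e\gamma_e^2$, so that $0\le\Phi\le t^2$. Each $\gamma_e$ is a martingale, so $\Phi$ is a submartingale. Condition on the history through (iii) of round $r$, and let $D_r$ be the expected increase of $\Phi$ during that round. Just before any step of the round,

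$$\mathbb E\sum_e(\gamma_e-\gamma_e^\circ)^2=\mathbb E[\Phi-\Phi^\circ]\le D_r .$$

The expected number of edges with $\gamma_e-\gamma_e^\circ>\tau/2$ is thus at most $4D_r/\tau^2$. Each is chosen with probability at most $2/\mu$. There are none at the first step, and there are at most $\rho\mu$ other steps. The second event therefore has conditional probability at most

$$8\rho D_r/\tau^2=D_r/(20t^2)$$

in round $r$. Finally, $\sum_r\mathbb E[D_r]\le t^2$ by telescoping. □

**Lemma 6.** *Fix any family of at most $N$ goals. With probability at least $7/10$, Algorithm 1 returns a state that has at most $K$ unsettled edges and is an $(\varepsilon,\eta)$-mimic of $G$ for this family.*

**Proof.** We first control integrals over short ranges of virality. A *window* is an interval $W=[x,e^\eta x]$. Fix a goal $\varphi$ and a window, and consider $\int_Wf(\lambda)\,d\lambda/\lambda$ as the state evolves. By Lemma 3, refining $e$ changes it by $\pm y_e$ with a fair sign, where $0\le y_e\le2b_e(\varphi)$.

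Let $Z$ be the sum of these changes over the steps that are not bad. In such steps, $y_e\le2\tau\le2\tau_0$ by (3). Put $a=\varepsilon\eta/2$ and $\theta=a/(16Q_0)$, so that $2\theta\tau_0\le1$. We use $\cosh y\le1+y^2$ for $|y|\le1$. Conditionally on the history before a step,

$$\mathbb E[e^{\pm\theta\Delta Z}]\le1+\theta^2\,\frac2\mu\sum_e(2\tau)\big(2b_e(\varphi)\big)\le\exp(8\theta^2\tau/\mu).$$

Hence $\exp(\pm\theta Z-8\theta^2Q)$ are supermartingales. The number of steps is bounded, so at termination

$$\Pr[\,|Z|\ge a,\ Q\le Q_0\,]\le2\exp\Big(-\frac{a^2}{32Q_0}\Big)=\frac{\varepsilon}{40N}. \tag{5}$$

Next we choose the windows. Write $f_0=f_G(\varphi,\cdot)$, which is continuous and nondecreasing. Its limits $z_-$ and $z_+$ at zero and infinity are the values of $\varphi$ when only the sure edges, respectively all edges, are live. In every state, $z_-\le f\le z_+$, so we may assume $z_-<z_+$.

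Let $L=\lceil2/\varepsilon\rceil$ and $z_i=z_-+(z_+-z_-)i/L$. For $1\le i<L$, choose $\lambda_i$ with $f_0(\lambda_i)=z_i$. Use the windows $[e^{-\eta}\lambda_i,\lambda_i]$ and $[\lambda_i,e^\eta\lambda_i]$. Over all goals, this gives at most $4N/\varepsilon$ pairs of a goal and a window.

By (5) and Lemmas 4 and 5, with probability at least $7/10$ there is no abort, no step is bad, and every chosen integral changes by less than $a$. Each window has measure $\eta$ under $d\lambda/\lambda$. By monotonicity, the final curve $f$ then satisfies

$$f(e^\eta\lambda_i)\ge z_i-\varepsilon/2,\qquad f(e^{-\eta}\lambda_i)\le z_i+\varepsilon/2 .$$

Given $\lambda$, take the largest $i$ with $\lambda_i\le e^{-\eta}\lambda$, or $i=0$ if there is none. Then $f(\lambda)\ge z_i-\varepsilon/2$ and $f_0(e^{-\eta}\lambda)\le z_{i+1}\le z_i+\varepsilon/2$. This gives the lower bound in (2).

Similarly, take the smallest $i$ with $\lambda_i\ge e^\eta\lambda$, or $i=L$ if there is none. Then $f(\lambda)\le z_i+\varepsilon/2$ and $f_0(e^\eta\lambda)\ge z_{i-1}\ge z_i-\varepsilon/2$. This gives the upper bound. □

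### 4.4. Core extraction

In the returned state, replace the threshold of each settled edge by the constant $\alpha_e$. By Lemma 1, this costs tolerances $(0,\eta)$. Sure edges already have the constant threshold zero.

Let $V'$ consist of $T$ and the endpoints of the unsettled edges, so $|V'|\le t+2K$. For distinct $x,y\in V'$, let $c_{xy}$ be the least possible maximum threshold on a path from $x$ to $y$ that uses only constant edges. The *core* $C$ has node set $V'$. It contains the unsettled edges, and an edge of constant threshold $c_{xy}$ from $x$ to $y$ whenever such a path exists.

A path between terminals splits at its unsettled edges into constant segments with ends in $V'$. Conversely, every constant edge of $C$ expands to such a segment. The contraction therefore changes no $B_{uv}$. On the event of Lemma 6, $C$ is an $(\varepsilon,2\eta)$-mimic of $G$.

The core has $O(K^2)$ edges. In the undirected case we keep only a minimum spanning forest of its constant edges. This preserves all minimax path values and leaves $O(K)$ edges.

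### 4.5. Realization by independent cascades

The core is an IC network at each fixed virality, but its thresholds need not be exponential. We now replace its edges by two-terminal IC networks. The threshold of such a network is the minimax value between its ends. Series composition takes the maximum of thresholds, and parallel composition takes the minimum.

**Lemma 7 ([17,22]).** *For $c>0$ and $\eta,\delta\in(0,1/2]$, there is a series-parallel IC network with $O(\eta^{-4}\log^2(1/\delta))$ edges whose threshold lies in $[e^{-\eta}c,e^\eta c]$ with probability at least $1-\delta$.*

**Proof.** Start with one edge, and repeatedly replace every edge by two parallel paths of length two. After $d$ iterations there are $4^d$ edges. If each is live with probability $x$, the connection probability is the $d$-th iterate of $A(x)=1-(1-x^2)^2$.

The map $A$ is increasing and has the single interior fixed point $x_0=(\sqrt5-1)/2$, with $A'(x_0)>3/2$. Choose the common rate so that an edge is live with probability $x_0$ at virality $c$. At viralities $e^{\pm\eta}c$, this probability differs from $x_0$ by $\Omega(\eta)$. After $\log_{3/2}(1/\eta)+O(1)$ iterations, the two values are below $1/8$ and above $7/8$.

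Since $A(x)\le2x^2$ and $1-A(x)\le4(1-x)^2$, another $\log_2\log_2(1/\delta)+O(1)$ iterations reduce both errors to $\delta/2$. The size bound follows from $\log_{3/2}4<4$. □

**Lemma 8.** *Let $X$ be an exponential variable conditioned on an interval, and let $\eta,\delta\in(0,1/2]$. There is a series-parallel IC network with $O(\eta^{-5}\log^3(1/(\eta\delta)))$ edges whose threshold can be coupled to agree with $X$ within a factor $e^{2\eta}$, with probability at least $1-3\delta$.*

**Proof.** Let $\Lambda$ be as in Lemma 2, extended by $\infty$ above the interval. By convexity, $\kappa(\lambda)=\Lambda(\lambda)/\lambda$ is nondecreasing. Choose points $c_0<\dots<c_J$ with successive ratios at most $e^\eta$, such that $\Lambda(c_0)=\delta$ and $\Lambda(c_J)=\ln(1/\delta)$. Since $c_J/c_0\le\ln(1/\delta)/\delta$, we can take $J=O(\eta^{-1}\log(1/\delta))$.

Form $J+1$ parallel branches. Branch $i$ has an edge of constant threshold $c_i$ in series with an exponential edge of rate $\kappa(c_i)-\kappa(c_{i-1})$. Branch $0$ has rate $\kappa(c_0)$, and branches of rate zero are omitted. The resulting threshold $\tilde X$ satisfies $\Pr[\tilde X>\lambda]=e^{-\tilde\Lambda(\lambda)}$. Here $\tilde\Lambda=0$ below $c_0$, and otherwise $\tilde\Lambda(\lambda)=\lambda\kappa(c_i)$ for the largest $c_i\le\lambda$. Thus $\tilde\Lambda\le\Lambda$, with equality at every $c_i$.

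Use one exponential variable $Y$ of rate one to couple

$$X=\inf\{\lambda:\Lambda(\lambda)\ge Y\},\qquad\tilde X=\inf\{\lambda:\tilde\Lambda(\lambda)\ge Y\}.$$

Then $\tilde X\ge X$. With probability at least $1-2\delta$, we have $\delta\le Y\le\ln(1/\delta)$, and so $X\in[c_0,c_J]$. In that case $\tilde X$ is at most the first $c_i\ge X$, which is at most $e^\eta X$.

Finally, replace each constant edge by the network of Lemma 7, with failure probability $\delta/(J+1)$. Except with probability $\delta$, this changes the threshold by a factor of at most $e^\eta$. □

Combining the three phases gives the main theorem.

**Theorem 2.** *Let $G$ be a directed or undirected IC network with $t$ terminals, and let $\varepsilon,\eta\in(0,1/2]$. Fix any family of at most $N$ goals. There is a number*

$$K=O\Big(\frac{t^2}{\varepsilon^2\eta^2}\,\log\frac2\eta\,\log\frac{2N}\varepsilon\Big)$$

*and a randomized algorithm that, given only $G,T,N,\varepsilon,\eta$, returns with probability at least $2/3$ two $(\varepsilon,\eta)$-mimics of $G$ for this family:*

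1. *a threshold network $C$ on at most $t+2K$ nodes of $G$, with at most $K$ nonconstant thresholds;*
2. *an IC network $H$ with $O(K^2\eta^{-4}\log^2K)$ edges. If $G$ is undirected, then $H$ is undirected and has $O(K\eta^{-5}\log^3K)$ edges.*

*The running time is $(m+n)\cdot\mathrm{poly}(t,\log(2N),1/\varepsilon,1/\eta,\log(m+n))$. For the family of all activation goals, $K=\tilde O(t^3\varepsilon^{-2}\eta^{-2})$.*

**Proof.** Run Algorithm 1 and extract the core $C$. With probability at least $7/10$, it is an $(\varepsilon,2\eta)$-mimic of $G$.

Let $D=(t+2K)^2+K$, which bounds the number of core edges, and put $\delta=\varepsilon/(3D)$. Keep the edges of threshold zero as sure edges. Replace the other constant edges using Lemma 7, and the unsettled edges using Lemma 8. Each replacement has new internal nodes and, in the directed case, is oriented from tail to head. Call the result $H$.

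A simple path between terminals can use a replacement only by crossing it from end to end. So each replacement acts as one edge with an independent threshold. Couple these thresholds independently to those of $C$. By a union bound and Lemma 1, $H$ is an $(\varepsilon,2\eta)$-mimic of $C$, and hence a $(2\varepsilon,4\eta)$-mimic of $G$. Running the whole construction with $\varepsilon/2$ and $\eta/4$ gives the stated tolerances.

The size bounds follow from (4), Section 4.4 and Lemmas 7 and 8, using $K\ge\max\{t,\varepsilon^{-2},\eta^{-2}\}$.

For one threshold vector, $t$ runs of the minimax version of Dijkstra's algorithm find all decisive edges. The number of rounds and the number of vectors per round are $\mathrm{poly}(t,1/\tau_0,\log m)$. Each round has at most $m$ steps. The core takes $t+2K$ further runs, and the replacements are explicit. This proves the time bound. □

## 5. Consequences for SIM

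### 5.1. One network for all semantics

For $\mathcal M$ supported on $T$, let $\sigma_G^\lambda(S)=\mathbb E[I(S)]$ in $G^\lambda$. Let $OPT_G^\lambda$ be its maximum over $S\subseteq T$ with $|S|\le k$.

**Corollary 1.** *There is an IC network $H$ with $\mathrm{poly}(t,1/\varepsilon,1/\eta)$ edges for which the following hold simultaneously, for all $\mathcal M$ supported on $T$, all $k\ge1$ and all $\lambda>0$.*

*(a) If $S$ is an $\alpha$-approximate solution in $H^\lambda$ among subsets of $T$ of size at most $k$, then*

$$\sigma_G^{e^\eta\lambda}(S)\ge(\alpha-2\varepsilon)\,OPT_G^{e^{-\eta}\lambda}.$$

*(b) Inequality (2) holds for $\Pr[I(S)\ge y]$, for all $S\subseteq T$ and all real $y$.*

**Proof.** There are $2^{O(t^2)}$ linear threshold functions on $\{0,1\}^t$ [7]. Hence there are $2^{O(t^2)}$ distinct goals $\mathbf 1[I(S)\ge y]$, and they include the activation goals. Apply Theorem 2 to them with accuracy $\varepsilon/t$. This gives (b).

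Multiply (2) by $\mathcal M(v)$ and sum over $v\in T$. The additive error is at most $\varepsilon\max_v\mathcal M(v)$. This is at most $\varepsilon\,OPT_G^{e^{-\eta}\lambda}$, because any terminal can be seeded. Applying the resulting bounds to $S$ and to an optimal set gives (a). □

### 5.2. Dividing a network by tags

A tagged sub-network may be large while its boundary is small. We can then keep it intact and compress everything else.

**Corollary 2.** *Let an IC network be the edge-disjoint union of $G_0$ and $G_1$, whose common nodes form $T$. Let $G_0$ have $n_0$ nodes, and fix $k\ge1$. There is an IC network $H$ with $\mathrm{poly}(t,k,\log n_0,1/\varepsilon,1/\eta)$ edges, sharing only $T$ with $G_0$, with the following property. For every $\lambda>0$, every set $S$ of at most $k$ nodes of $G_0$ and every node $v$ of $G_0$,*

$$\Pr_{G_0\cup G_1^{e^{-\eta}\lambda}}[S\rightsquigarrow v]-\varepsilon\ \le\ \Pr_{G_0\cup H^\lambda}[S\rightsquigarrow v]\ \le\ \Pr_{G_0\cup G_1^{e^{\eta}\lambda}}[S\rightsquigarrow v]+\varepsilon .$$

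**Proof.** Given a relation on $T$, add its pairs to $G_0$ as sure directed edges, and let $\varphi_{S,v}$ be the probability that $S\rightsquigarrow v$. This is a goal, and there are at most $(n_0+1)^{k+1}$ such goals. Apply Theorem 2 to $G_1$. □

The construction of $H$ uses no information about $G_0$ other than $T$ and $n_0$.

### 5.3. Matching the given probabilities

The tolerance in virality matters only where the response of the network is steep. For any goal,

$$f_G(\varphi,e^\eta\lambda)-f_G(\varphi,e^{-\eta}\lambda)\le\sum_{u,v\in T}\Pr[e^{-\eta}\lambda<B_{uv}\le e^\eta\lambda].$$

The right side has integral at most $2\eta t^2$ under $d\lambda/\lambda$. Thus an $(\varepsilon,\eta)$-mimic has purely additive error at most $2\varepsilon$ for all its goals, outside a set of viralities of logarithmic measure at most $2\eta t^2/\varepsilon$.

In two common settings, the given probabilities can always be matched. The first is the weighted cascade model used in the experiments of [4]. It is directed, and each edge into $v$ has probability $1/\mathrm{indeg}(v)$.

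**Corollary 3.** *In each case below, there is an IC network on at most $t+2K$ nodes of $G$, with at most $K$ uncertain edges, in which every $\Pr[S\rightsquigarrow v]$ with $S\subseteq T$ and $v\in T$ is within $\varepsilon$ of its value in $G$.*

*(a) $G$ is a weighted cascade network. Here $K=\tilde O(t^3\varepsilon^{-6})$.*

*(b) For all such $S$ and $v$, the probability that $v$ is reached, but not within $h\ge1$ hops, is at most $\varepsilon/4$. Here $K=\tilde O(t^3h^2\varepsilon^{-4})$.*

**Proof.** Take the network $C$ of Theorem 2 with tolerances $(\varepsilon/2,\eta)$, and fix its virality at $e^{-\eta}$. It suffices to show that each activation probability in $G$ drops by at most $\varepsilon/2$ when the virality falls from $1$ to $e^{-2\eta}$. By (1), each live edge is then lost with probability at most $2\eta$, and sure edges are never lost.

In case (b), a path of at most $h$ edges is lost with probability at most $2\eta h$. Take $\eta=\varepsilon/(8h)$.

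In case (a), explore backward from $v$ at virality one, examining each edge into a reached node once. Let $\omega_e$ indicate that $e$ is live, and set

$$Z=1+\sum_{e\text{ examined}}(\omega_e-p_e).$$

This martingale is nonnegative. Indeed, the number of reached nodes is at most $1+\sum\omega_e$ and at least $\sum p_e$.

Stop when the search ends or $Z\ge z$, for a parameter $z\ge1$. The second alternative has probability at most $1/z$. At the stopping time $Z\le z+1$, and so

$$\mathbb E\sum_{e\text{ examined}}p_e(1-p_e)=\mathbb E[Z^2]-1\le z .$$

An uncertain edge has $p_e\le1/2$. It is live and then lost with probability at most $2\eta p_e\le4\eta p_e(1-p_e)$. Whether it is examined depends only on other edges. Thus some examined edge is lost with probability at most $4\eta z$.

If the search ends and no examined edge is lost, the set of nodes reaching $v$ is unchanged. The drop is therefore at most $1/z+4\eta z$. Take $\eta=\varepsilon^2/64$ and $z=4/\varepsilon$. □

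## 6. Conclusion

Up to an additive error and a small change in virality, the diffusion among $t$ users of any IC network is reproduced by an IC network of polynomial size. The same network serves all seed sets and translation functions on those users, at all viralities. Both tolerances are necessary for such a statement.

Three limitations remain. First, the exponents are far above the lower bounds of Theorem 1, and we have not evaluated the construction experimentally. Second, the proof uses independent edges and does not cover general triggering models. Third, for an arbitrary network at one prescribed virality, we do not know whether polynomial size is possible with additive error alone. Corollary 3 settles this only for weighted cascade networks and for short cascades.

## References

[1] R.E. Barlow, F. Proschan, Importance of system components and fault tree events, Stochastic Process. Appl. 3 (1975) 153–173.

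[2] Z.W. Birnbaum, J.D. Esary, A.W. Marshall, A stochastic characterization of wear-out for components and systems, Ann. Math. Statist. 37 (1966) 816–825.

[3] C. Borgs, M. Brautbar, J. Chayes, B. Lucier, Maximizing social influence in nearly optimal time, in: SODA, 2014.

[4] Y. Chen, Q. Qu, Y. Ying, H. Li, J. Shen, Semantics-aware influence maximization in social networks, Inf. Sci., doi:10.1016/j.ins.2019.10.075.

[5] Y. Chen, Z. Tan, Cut-preserving vertex sparsifiers for planar and quasi-bipartite graphs, arXiv:2407.10852, 2024.

[6] J. Chuzhoy, On vertex sparsifiers with Steiner nodes, in: STOC, 2012.

[7] T.M. Cover, Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, IEEE Trans. Electron. Comput. 14 (1965) 326–334.

[8] R. Eldan, Thin shell implies spectral gap up to polylog via a stochastic localization scheme, Geom. Funct. Anal. 23 (2013) 532–569.

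[9] E. Friedgut, Boolean functions with low average sensitivity depend on few coordinates, Combinatorica 18 (1998) 27–35.

[10] G. Goranci, M. Henzinger, P. Peng, Improved guarantees for vertex sparsification in planar graphs, SIAM J. Discrete Math. 34 (2020) 130–162.

[11] T. Hagerup, J. Katajainen, N. Nishimura, P. Ragde, Characterizing multiterminal flow networks and computing flows in networks of small treewidth, J. Comput. Syst. Sci. 57 (1998) 366–375.

[12] D. Kempe, J. Kleinberg, É. Tardos, Maximizing the spread of influence through a social network, in: KDD, 2003.

[13] I. Koutis, Simple parallel and distributed algorithms for spectral graph sparsification, in: SPAA, 2014.

[14] R. Krauthgamer, R. Mosenzon, Exact flow sparsification requires unbounded size, in: SODA, 2023.

[15] R. Krauthgamer, I. Rika, Mimicking networks and succinct representations of terminal cuts, in: SODA, 2013.

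[16] M. Mathioudakis, F. Bonchi, C. Castillo, A. Gionis, A. Ukkonen, Sparsification of influence networks, in: KDD, 2011.

[17] E.F. Moore, C.E. Shannon, Reliable circuits using less reliable relays, J. Franklin Inst. 262 (1956) 191–208, 281–297.

[18] N. Ohsaka, T. Sonobe, S. Fujita, K. Kawarabayashi, Coarsening massive influence networks for scalable diffusion analysis, in: SIGMOD, 2017.

[19] M. Purohit, B.A. Prakash, C. Kang, Y. Zhang, V.S. Subrahmanian, Fast influence-based coarsening for large networks, in: KDD, 2014.

[20] G. Sadeh, E. Cohen, H. Kaplan, Sample complexity bounds for influence maximization, in: ITCS, 2020.

[21] S. Seddighin, Maximizing social influence in almost linear time, arXiv:2609.36236, 2026.

[22] L.G. Valiant, Short monotone formulae for the majority function, J. Algorithms 5 (1984) 363–366.

[23] Z. Zhang, Budget-independent influence maximization in nearly linear time, arXiv:2609.23604, 2026.
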